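# Multiple-Output Channel Simulation Matches Unbiased Lossy Compression up to Logarithmic Factors for Log-Polyhedral Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder knows a distribution $P$ from a class $\mathcal P$ and sends one prefix-free codeword. A decoder, sharing no randomness with it, must output $n$ samples that are exactly i.i.d. $P$. We determine the optimal expected length, up to logarithmic factors, for every class on $N$ symbols that is described by $S$ linear inequalities on unnormalized log-probabilities. Up to an additive constant and a factor $O(\log(Nn)\log(SNn))$, the length equals a single-letter rate–distortion cost for unbiased lossy compression of $P$. To the same accuracy, it equals the cost with common randomness plus the expected supremum of an explicit one-sided empirical process. The lower bounds hold for every class on a finite alphabet, and some dependence on $S$ in the upper bound is necessary. As an application, we find the growth exponents for bounded monotone and bounded log-concave pdfs on $[0,1]^d$. They are $1/3$ and $1/5$ for $d=1$, and $(d-1)/d$ and $(d-1)/(d+1)$ for $d\ge2$.

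## I. Introduction

Channel simulation asks how many noiseless bits are needed to imitate a noisy channel. With unlimited common randomness, the answer is essentially the capacity, both asymptotically [1], [2] and in one shot [3], [4]. Without common randomness, the cost can be much larger [5]. It is then governed by Wyner's common information [6] or, if no error is allowed, by exact common information [7]–[9]. These quantities involve an optimization over decompositions of the channel into mixtures, and are difficult to evaluate for large channels.

Li and El Gamal [10] considered an encoder whose input is itself a distribution $P$. Choi and Li [11] extended this to *multiple-output channel simulation*, in which the decoder generates $n$ exact i.i.d. samples of $P$ without common randomness. They gave sublinear schemes for three classes, including one of length $O(\sqrt n\log n)$ for bounded non-increasing pdfs on $[0,1]$. They also observed that any such scheme yields an unbiased lossy compression of $P$. They left open the treatment of more general classes, lower bounds, and the role of common randomness. Related work treats multiple samples with common randomness [12], and parametric families with a small error allowed [13].

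This paper addresses the three questions together. We compare four quantities, defined in Section II:

- $L_n$, the optimal expected length for $n$ exact samples;
- $L_n^*$, the same with unlimited common randomness;
- $U_n$, the optimal value of (expected length) $+\,n\times$(expected divergence) for an unbiased compression of $P$;
- $\Delta_n$, which measures how much $n$ samples can overestimate Hellinger distances to members of the class.

For every class on a finite alphabet we prove
$$U_n\le 2L_n,\qquad L_n^*+\Delta_n\le 7L_n .$$
The main result, in Section III, reverses both inequalities for *log-polyhedral* classes. If the class lives on $N$ symbols and its unnormalized log-probabilities are described by $S$ linear inequalities, then
$$L_n\le C\big(\min\{U_n,\;L_n^*+\Delta_n\}+1\big)\log(Nn)\log(SNn),$$
where $C$ is an absolute constant. No lower bound on the probabilities is assumed, and the coefficients of the inequalities are arbitrary.

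When $N$ and $S$ are polynomial in $n$, the loss is $O(\log^2n)$. Within this loss, the implication observed in [11] is an equivalence: exact simulation of $n$ samples costs no more than unbiased compression. Moreover, $\Delta_n$ is what must be added to the cost when common randomness is removed. This term cannot be dropped, as there is a log-polyhedral class with $L_n^*=O(1)$ and $L_n=\Omega(n)$. In Section IV we apply the result to bounded monotone and log-concave pdfs in every dimension.

The scheme comes from linear programming duality. The log-likelihood of a sample exceeds its minimum over a polyhedron by a sum of nonnegative terms, one per inequality. The encoder draws a Poisson variable for each term, and the resulting counts form a sufficient statistic. The decomposition is Yannakakis's slack factorization [14], which was related to common information by Braun and Pokutta [15] for the purpose of lower bounds. Similar Poisson auxiliary variables are used in Gibbs sampling by Zhang and De Sa [16]. Our localization step adapts the fingerprint argument of the container method, in the form given by Campos and Samotij [17].

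The link between Hellinger entropy and mutual information is due to Haussler and Opper [18]. The term $\Delta_n$ is an offset complexity in the sense of Liang, Rakhlin and Sridharan [19]. Mourtada [20] proved a formula of the type "entropy plus local width" for a different quantity, the minimax regret of Gaussian models.

We write $\log$ for the base-2 logarithm, $[a:b]=[a,b]\cap\mathbb Z$, and $L(w)$ for the length of a codeword $w$. Divergence and mutual information are in nats. We assume $n,N\ge2$ and $S\ge1$. The symbol $\lesssim$ hides an absolute constant. The squared Hellinger distance is $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard bounds
$$h^2(P,Q)\le D(P\|Q)\lesssim\Big(1+\ln\max_x\frac{P(x)}{Q(x)}\Big)h^2(P,Q).\tag{1}$$

## II. $\mathcal P$ is an arbitrary class

This section defines the costs and proves the lower bounds. The class $\mathcal P$ is nonempty. Unless stated otherwise, the alphabet $\mathcal X$ has $N$ symbols.

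**Definition 1 (Costs).** In both problems below, the encoder observes $P\in\mathcal P$ and sends a random word $W$ from a fixed prefix-free code.

1. In a *simulation scheme*, the decoder draws $X^n$ from a distribution $R_W$ on $\mathcal X^n$, and we require $\mathbf E R_W=P^n$. Let $L_n(\mathcal P)$ be the infimum of $\sup_P\mathbf EL(W)$ over all schemes. Define $L_n^*(\mathcal P)$ in the same way when both parties may also use a shared random variable independent of $P$.
2. In an *unbiased code*, the decoder outputs a distribution $Q_W$ on $\mathcal X$, and we require $\mathbf EQ_W=P$. Let $U_n(\mathcal P)$ be the infimum over all unbiased codes of the cost
$$\sup_{P\in\mathcal P}\mathbf E\big[L(W)+nD(Q_W\|P)\big].$$

The second problem involves only distributions of one symbol. The sample size enters as a Lagrange multiplier.

**Definition 2 (Entropy and deviation).** Let $M(\delta)$ be the least number of balls $\{P:h^2(P,Q)\le\delta\}$, with arbitrary centers $Q$, that cover $\mathcal P$. Define
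$$H_n(\mathcal P)=\inf_{\delta\ge0}\{\log M(\delta)+n\delta\},$$
$$\Delta_n(\mathcal P)=\sup_Q\ \mathbf E_{X^n\sim Q^n}\sup_{P\in\mathcal P}\left[\sum_{i=1}^n\left(1-\sqrt{\frac{P(X_i)}{Q(X_i)}}\right)-nh^2(P,Q)\right],$$
where $Q$ ranges over all distributions on $\mathcal X$. Put $\Phi_n=H_n+\Delta_n+1$.

Both $H_n$ and $\Delta_n$ are nonnegative, increase with the class, and are unchanged by taking its closure. When $Q$ is fixed, we write $g_P=1-\sqrt{P/Q}$ on the support of $Q$. Then
$$g_P\le1,\qquad \mathbf E_Qg_P=\tfrac12h^2(P,Q),\qquad \mathbf E_Qg_P^2\le h^2(P,Q).\tag{2}$$
Thus $\Delta_n$ measures how far $\sum_ig_P(X_i)$ can exceed twice its mean, uniformly in $P$.

**Theorem 3.** *For every class on a finite alphabet,*
$$U_n\le2L_n,\qquad H_n\le2U_n,\qquad H_n\le3L_n^*+3,\qquad\Delta_n\le3U_n.$$
*The first three inequalities also hold for classes of pdfs.*

*Proof.* For the first inequality, take a simulation scheme and let $Q_w$ be the average of the $n$ marginals of $R_w$. This is an unbiased code. Divergence from a product distribution is superadditive and convex, so
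$$\mathbf EL(W)\ge I(W;X^n)=\mathbf ED(R_W\|P^n)\ge n\mathbf ED(Q_W\|P).$$

For the second, take an unbiased code of cost $K$. Each $P$ has a word $w$ with $L(w)+nD(Q_w\|P)\le K$. By Kraft's inequality, at most $2^K$ words have length at most $K$. Hence $M(K/n)\le2^K$.

For the third, we follow [18]. Let $n\delta=2(L_n^*+1)$, and let $P_1,\dots,P_m\in\mathcal P$ have pairwise $h^2>\delta$. Let $J$ be uniform on $[1:m]$ and $X^n\sim P_J^n$. Replacing the posterior of $J$ by the distribution proportional to $\sqrt{P_j^n(X^n)}$, and then using Jensen's inequality, gives
$$L_n^*\ln2\ge I(J;X^n)\ge-\mathbf E\ln\frac1m\sum_j\sqrt{\frac{P_j^n(X^n)}{P_J^n(X^n)}}\ge-\ln\Big(\frac1m+e^{-n\delta/2}\Big).$$
Hence $m\le2^{L_n^*+1}$. A maximal such family is a cover, which proves the inequality.

For the fourth, fix $Q$ and an unbiased code of cost $K$. Since $e^u\le1+u+u^2$ for $u\le1$, (2) gives $\mathbf E_Qe^{g_R/4}\le\exp(\frac3{16}h^2(R,Q))$ for every distribution $R$. As in the analysis of minimum description length estimators [21], form the Kraft sum
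$$V=\sum_w2^{-L(w)}\exp\Big(\frac14\sum_ig_{Q_w}(X_i)-\frac{3n}{16}h^2(Q_w,Q)\Big).$$
It satisfies $\mathbf E_QV\le1$. For every sample and every $P\in\mathcal P$, with $W$ the encoding of $P$,
$$\begin{aligned}\sum_ig_P(X_i)&\overset{(a)}\le\mathbf E_W\sum_ig_{Q_W}(X_i)\\&\overset{(b)}\le4\ln V+\mathbf E_W\Big[(4\ln2)L(W)+\frac{3n}4h^2(Q_W,Q)\Big]\\&\overset{(c)}\le4\ln V+nh^2(P,Q)+3K.\end{aligned}$$
Here (a) uses unbiasedness and the concavity of the square root, and (b) bounds one term of $V$ by $V$. Step (c) uses the triangle inequality for $h$, the bound $\frac34(a+b)^2\le a^2+3b^2$, and (1). Since $\mathbf E_Q\ln V\le0$, we obtain $\Delta_n\le3K$. ∎

## III. $\mathcal P$ is a log-polyhedral class

This section shows that the bounds of Theorem 3 are nearly achievable when the class has a short linear description.

**Definition 4.** A set $F\subseteq\mathbb R^{\mathcal X}$ is a *polyhedron of size $S$* if
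$$F=\{\phi:\text{ there is }y\text{ with }a_j(\phi,y)\ge0\text{ for all }j\in[1:S]\},$$
where the $a_j$ are affine and $y$ is a vector of auxiliary variables. Let $Z(\phi)=\sum_xe^{\phi(x)}$ and $P_\phi=e^\phi/Z(\phi)$. The closure of $\{P_\phi:\phi\in F\}$ is a *log-polyhedral class of size $S$*. For use in Section IV, we also define
$$\mathcal P_F=\overline{\{P_\phi:\phi\in F,\ Z(\phi)=1\}},\qquad\mathcal P_F^+=\{P_\phi:\phi\in F,\ \tfrac12\le Z(\phi)\le2\}.$$

**Example 5.** The following classes have size $O(N^2)$:

- any exponential family on $\mathcal X$ with unconstrained natural parameter;
- the pmfs that are monotone in a given partial order;
- the log-concave pmfs on a finite subset of $\mathbb R^d$, with supergradients as auxiliary variables;
- the pmfs whose logarithm is 1-Lipschitz in a given metric;
- the pmfs whose logarithm has total variation at most a given bound on a graph.

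In each case we mean the closure of the positive members, so zeros are allowed.

**Theorem 6.** *Every log-polyhedral class $\mathcal P$ of size $S$ on $N$ symbols satisfies*
$$L_n(\mathcal P)\lesssim\Phi_n(\mathcal P)\log(Nn)\log(SNn).\tag{3}$$
*Consequently, for such a class, the four quantities*
$$L_n+1,\qquad U_n+1,\qquad H_n+\Delta_n+1,\qquad L_n^*+\Delta_n+1$$
*agree within a factor $O(\log(Nn)\log(SNn))$. More generally, if $F$ has size $S$ and $\mathcal P_F$ is nonempty, then*
$$L_n(\mathcal P_F)\lesssim\Phi_n(\mathcal P_F^+)\log(Nn)\log(SNn).\tag{4}$$

**Example 7.** Let $N=n^2$, let $\mu$ be uniform, and consider
$$\mathcal P^{\pm}=\Big\{P_{\pm u}:u\in[0,1]^{\mathcal X},\ \sum_xu(x)\le n\Big\}.$$
Members of $\mathcal P^+$ satisfy $P\ge\mu/(1+2/n)$, and members of $\mathcal P^-$ satisfy $P\le\mu/(1-1/n)$. So both classes have $H_n=O(1)$.

For $\mathcal P^+$, the decoder can sample from $\mu$ while the encoder overwrites at most two samples on average. Hence $L_n=O(\log n)$.

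For $\mathcal P^-$, we have $P^n\le4\mu^n$, so rejection sampling gives $L_n^*=O(1)$. However, take $Q=\mu$ in Definition 2 and let $u$ be the indicator of the sampled symbols. This gives $\Delta_n\ge(1-\sqrt{2/e})\,n-2$, and hence $L_n=\Omega(n)$. The direction of the deviation in $\Delta_n$ therefore matters.

We first describe the basic scheme. It needs a polyhedron on which the log-likelihood is bounded below.

**Definition 8 (Poisson slack scheme).** Let $A$ be a finite set. Let $\mathcal C\subseteq\mathbb R^A$ be a nonempty polyhedron, given by $a_1,\dots,a_s$, on which every coordinate is bounded below. For $x^m\in A^m$, let $\lambda(x^m)=\min_{\phi\in\mathcal C}\sum_i\phi(x_i)$. By linear programming duality, there are numbers $b_j(x^m)\ge0$ such that, identically in $(\phi,y)$,
$$\sum_{i=1}^m\phi(x_i)-\lambda(x^m)=\sum_{j=1}^sa_j(\phi,y)\,b_j(x^m).\tag{5}$$
These numbers are fixed in advance.

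1. Encoder:
   - (a) Given $\phi\in\mathcal C$, fix $y$ with all $a_j(\phi,y)\ge0$, and draw $\tilde X^m\sim P_\phi^m$.
   - (b) Draw independent $k_j\sim\mathrm{Poisson}\big(a_j(\phi,y)b_j(\tilde X^m)\big)$ for $j\in[1:s]$.
   - (c) Send the sorted list containing $k_j$ copies of each $j$. Each entry takes a flag bit and $\lceil\log s\rceil$ further bits, and one bit ends the list.
2. Decoder: Output $x^m$ with probability proportional to $e^{\lambda(x^m)}\prod_jb_j(x^m)^{k_j}$, where $0^0=1$.

**Lemma 9.** *The output of this scheme has distribution $P_\phi^m$. Its expected length is at most*
$$1+(2+\log s)\,\mathbf E\Big[\sum_i\phi(\tilde X_i)-\lambda(\tilde X^m)\Big].$$

*Proof.* By (5), the probability that the encoder draws $x^m$ and $(k_j)$ is
$$\frac{e^{\sum_i\phi(x_i)}}{Z(\phi)^m}\prod_je^{-a_jb_j(x^m)}\frac{(a_jb_j(x^m))^{k_j}}{k_j!}=\Big[\frac1{Z(\phi)^m}\prod_j\frac{a_j^{k_j}}{k_j!}\Big]\Big[e^{\lambda(x^m)}\prod_jb_j(x^m)^{k_j}\Big].$$
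The first bracket does not involve $x^m$. So, for every $\phi$, the decoder samples from the conditional law of $\tilde X^m$ given the message. The length bound holds because (5) is the conditional mean of $\sum_jk_j$. ∎

The slack (5) may be large or infinite over the whole class, so we will restrict to a neighborhood of a reference distribution. To control it there, we use Bousquet's inequality.

**Lemma 10** ([22]; [23, Theorem 12.5]). *Let $X_1,\dots,X_n$ be i.i.d., and let $V=\sup_f\sum_if(X_i)$ over a countable family with $\mathbf Ef=0$, $f\le1$ and $n\mathbf Ef^2\le\sigma^2$. Then, for $t\ge0$,*
$$\ln\mathbf Ee^{t(V-\mathbf EV)}\le(\sigma^2+2\mathbf EV)(e^t-t-1).$$

We also need to pass from square roots to logarithms. For a fixed $Q$, define
$$\psi_P=\ln\frac{1+e^{4g_P}}2=2g_P+\ln\cosh(2g_P).$$
It satisfies
$$\psi_P\ge2g_P,\qquad\psi_P\ge-\ln2,\qquad|\psi_P|\le4|g_P|,\tag{6}$$
$$\psi_P(x)\ge\ln\frac{Q(x)}{P(x)}\quad\text{whenever }P(x)\ge\tfrac9{16}Q(x)>0.\tag{7}$$
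To verify (7), note that its hypothesis is $g=g_P(x)\le1/4$, and its right side is $-2\ln(1-g)$. The difference of the two sides vanishes at $g=0$ and has derivative $2[\tanh 2g-g/(1-g)]$. For $g\le1/4$ this derivative has the sign of $g$, because $\tanh u\ge u/(1+u)$ for $u\ge0$.

**Lemma 11.** *Let $\mathcal P$ be any class, $Q$ any distribution, and $K\ge\max\{\Delta_n(\mathcal P),1\}$. Suppose that $\mathcal B=\{P\in\mathcal P:nh^2(P,Q)\le K\}$ is nonempty, and put*
$$Y(x^n)=\max\Big\{0,\ \sup_{P\in\mathcal B}\sum_i\psi_P(x_i)\Big\}.$$
*Then $\ln\mathbf E_Qe^{Y}\le C_1K$, where $C_1=261$.*

*Proof.* Let $V=\sup_{P\in\mathcal B}\sum_i(g_P(X_i)-\mathbf E_Qg_P)$. By continuity, the supremum may be taken over a countable set. We have $\mathbf EV\le\Delta_n+K\le2K$. By (2), Lemma 10 applies with $\sigma^2=K$. Taking $t=4$ and using $n\mathbf E_Qg_P\le K/2$, we get
$$\mathbf E\exp\Big(4\sup_{P\in\mathcal B}\sum_ig_P(X_i)\Big)\le e^{2K+8K+250K}.$$

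Obtain $X'^n$ from $X^n$ by replacing each entry, independently with probability $1/2$, by a fresh sample of $Q$. Then $X'^n\sim Q^n$. Since $\mathbf E_Qe^{4g_P}\ge1$,
$$\mathbf E\Big[e^{4\sum_ig_P(X_i')}\,\Big|\,X^n\Big]=\prod_i\frac{e^{4g_P(X_i)}+\mathbf E_Qe^{4g_P}}2\ge e^{\sum_i\psi_P(X_i)}.$$
Taking the supremum over $P$ and then the expectation gives $\mathbf Ee^Y\le1+e^{260K}$. ∎

The center of a Hellinger ball is not yet a usable reference, since $P$ may vanish where the center does not. The next lemma encloses all such symbols in a set of small probability that has a short description.

**Lemma 12.** *There are absolute constants $c_0>0$ and $C_2\ge1$ with the following property. Let $\mathcal P$ be any class, and let $\Phi_n(\mathcal P)\le K\le c_0n$. Then there is a set $\mathcal Q$ of distributions, with $\log|\mathcal Q|\lesssim K\log N$, such that each $P\in\mathcal P$ has a $Q\in\mathcal Q$ satisfying*
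$$P\ge\tfrac34Q,\qquad nD(Q\|P)\le C_2K,\qquad Q\ge\frac1{Nn}\ \text{ on the support of }Q.\tag{8}$$

*Proof.* Since $K>H_n$, at most $2^K$ balls $\{P:nh^2(P,Q_0)\le K\}$ cover $\mathcal P$. Fix one that meets $\mathcal P$, and define $g_P$, $\psi_P$ and $Y$ with respect to its center $Q_0$. For a sequence $T$ of $t\le n$ symbols from the support of $Q_0$, let
$$G(T)=-\ln\mathbf E_{Q_0}e^{-Y(T,X_{t+1},\dots,X_n)}.$$
By Jensen's inequality and Lemma 11, $G(\emptyset)\le\mathbf EY\le C_1K$.

Let $P\in\mathcal P$ be in the ball, and let $\Lambda_P=\{x:Q_0(x)>0,\ g_P(x)>1/8\}$. By (2) and (6), $\psi_P\ge1/4$ on $\Lambda_P$, and
$$\mathbf E_{Q_0}e^{-\psi_P}\le1-\mathbf E_{Q_0}\psi_P+\mathbf E_{Q_0}\psi_P^2\le1+16K/n.$$
Therefore $G(T)\ge t/4-16K$ for all $T\in\Lambda_P^t$.

Among all $T\in\Lambda_P^t$ with $t\in[0:n]$, choose one minimizing $G(T)-t/8$. Comparison with the empty sequence gives
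$$t/8-16K\le G(T)-t/8\le C_1K.$$
Hence $t\lesssim K$ and $G(T)\lesssim K$. For small $c_0$ we also have $t\le n/2$. By minimality,
$$\Lambda_P\subseteq\Gamma_T:=\{x:Q_0(x)>0,\ G(T,x)\ge G(T)+1/8\}.$$
The set $\Gamma_T$ depends only on $Q_0$ and $T$.

To bound its probability, let $\nu$ be the distribution with density $e^{G(T)-Y(T,\cdot)}$ with respect to $Q_0^{n-t}$. Since $Y$ is symmetric, every marginal of $\nu$ equals $\nu_1(x)=Q_0(x)e^{G(T)-G(T,x)}$. Since $Y\ge0$,
$$G(T)\ge D(\nu\|Q_0^{n-t})\ge\frac n2h^2(\nu_1,Q_0)\ge\frac n2(1-e^{-1/16})^2Q_0(\Gamma_T).$$
Thus $Q_0(\Gamma_T)\lesssim K/n$.

Let $A=\{x:Q_0(x)\ge1/(Nn)\}\setminus\Gamma_T$. Then $Q_0(A^c)\lesssim K/n$, and $Q_0(A)\ge48/49$ for small $c_0$. Put $Q=Q_0(\cdot\,|A)$. On $A$ we have $P\ge\frac{49}{64}Q_0\ge\frac34Q$. Also $h^2(Q,Q_0)\le2Q_0(A^c)$, so $h^2(P,Q)\lesssim K/n$. Now (1) gives $D(Q\|P)\lesssim K/n$. Finally, $Q$ is determined by $(Q_0,T)$, which takes at most $2^KN^{O(K)}$ values. ∎

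We can now define the scheme for $\mathcal P_F$.

**Definition 13 (Coding scheme for $\mathcal P_F$).** Let $K=\Phi_n(\mathcal P_F^+)$, so that $K\ge\Phi_n(\mathcal P_F)$, and let $\delta=C_2K/n$. If $K>c_0n$ or $\delta>1/4$, the encoder draws $n$ samples and sends them directly.

Otherwise, let $\mathcal Q$ be given by Lemma 12 for $\mathcal P_F$. For $Q\in\mathcal Q$ with support $A$, let $F_Q$ be the set of $\phi\in F$ for which there are numbers $t_x\ge0$ satisfying
$$\phi(x)\ge\ln(0.7\,Q(x))\ \ (x\in A),\qquad\sum_{x\in A}Q(x)\big(\ln Q(x)-\phi(x)\big)\le2\delta,\tag{9}$$
$$\sum_xt_x\le1,\qquad t_x\ge\tau\big(1+\phi(x)-\ln\tau\big)\quad\Big(x\in\mathcal X,\ \tau\in\tfrac1{5Nn}[1:5Nn]\Big).\tag{10}$$
Let $\mathcal C_Q\subseteq\mathbb R^A$ be the projection of $F_Q$. It has size at most $S+5N^2n+2N+2$.

1. Encoder:
   - (a) Send the index of a $Q\in\mathcal Q$ satisfying (8).
   - (b) Select each of the $n$ positions independently with probability $P(A^c)$. Send each selected position together with an independent sample of $P(\cdot\,|A^c)$.
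   - (c) For the remaining $m$ positions, run the Poisson slack scheme on $\mathcal C_Q$ with input $(\ln P(x))_{x\in A}$.
2. Decoder: Recover $Q$, copy the transmitted samples into the selected positions, and fill the others with the output of the Poisson slack decoder.

*Proof of Theorem 6.* It suffices to prove (4). Indeed, adding arbitrary constants to the vectors of $F$ takes one auxiliary variable and no new inequality. After this change, $\mathcal P=\mathcal P_F=\overline{\mathcal P_F^+}$, so (3) follows. The comparison of the four quantities then follows from Theorem 3 and $L_n^*\le L_n$.

Direct transmission is used only when $n\lesssim K$, and then costs $O(K\log N)$. Consider the other case.

We first check that the input in step (c) belongs to $\mathcal C_Q$. Write $P$ as a limit of vectors $e^{\phi_k}$ with $\phi_k\in F$ and $Z(\phi_k)=1$. By (8), $\phi_k$ satisfies (9) for large $k$. It satisfies (10) with $t_x=e^{\phi_k(x)}$, because the exponential function lies above its tangents. A projection of a polyhedron is closed, so the claim follows. By Lemma 9, step (c) produces i.i.d. samples of $P_A:=P(\cdot\,|A)$. The whole output therefore has law $P^n$.

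Next we show that every $\phi\in F_Q$ corresponds to a member of $\mathcal P_F^+$ near $Q$. In (10), take the smallest allowed $\tau$ with $\tau\ge t_x$. This gives $e^{\phi(x)}\le\tau\le t_x+1/(5Nn)$, and hence $Z(\phi)\le1+1/(5n)$. By (9),
$$0\le D(Q\|P_\phi)\le2\delta+\ln Z(\phi)\le3\delta.$$
In particular, $\ln Z(\phi)\ge-2\delta\ge-1/2$. So $P_\phi$ belongs to
$$\mathcal B=\{P'\in\mathcal P_F^+:h^2(P',Q)\le3\delta\}.$$
Moreover, $P_\phi\ge0.7\,Q/Z(\phi)\ge\frac9{16}Q$. By (7),
$$\ln Q(x)-\phi(x)\le\psi_{P_\phi}(x)+2\delta\qquad(x\in A).$$

Put $Y_m(x^m)=\sup_{P'\in\mathcal B}\sum_{i\le m}\psi_{P'}(x_i)$. The last inequality bounds the slack:
$$\sum_{i=1}^m\ln P(x_i)-\lambda(x^m)\le\sum_{i=1}^m\ln\frac{P_A(x_i)}{Q(x_i)}+Y_m(x^m)+2n\delta.\tag{11}$$
Since $\mathbf E_Qe^{\psi_{P'}}\ge1$ for every $P'$, the expectation $\mathbf E_Qe^{Y_m}$ is non-decreasing in $m$. By Lemma 11, it is at most $e^{3C_1n\delta}$. The Donsker–Varadhan inequality then gives
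$$\mathbf E_{P_A}Y_m\le mD(P_A\|Q)+3C_1n\delta.$$

Conditioning on $A$ increases $\sum_x\sqrt{P(x)Q(x)}$, so $h^2(P_A,Q)\le h^2(P,Q)\le\delta$. Also $P_A/Q\le Nn$. By (1), $D(P_A\|Q)\lesssim\delta\log(Nn)$. The expectation of (11) is therefore $O(K\log(Nn))$ for every $m\le n$.

By Lemma 9, step (c) costs $O(K\log(Nn)\log(SNn))$ bits. Step (a) costs $O(K\log N)$ bits. Step (b) costs $O(K\log(Nn))$ bits, because $P(A^c)\le h^2(P,Q)\le\delta$. Adding the three proves (4). ∎

The size of the description cannot be removed from Theorem 6. The next result shows that a factor of order $\sqrt{\log S}$ can be necessary.

**Theorem 14.** *For all large $n$, there is a log-polyhedral class with $N=2n^2$ and $\log S=O(\sqrt n)$ such that $U_n=O(n^{1/4})$ and $L_n=\Omega(\sqrt n)$.*

*Proof.* Let $\mu$ be uniform on $[1:n^2]\times\{\pm1\}$. There are $2^{\lceil\sqrt n\rceil}$ functions $\sigma_j$ with values $\pm1$ such that $\mathbf E_\mu\sigma_j=0$ and $|\mathbf E_\mu\sigma_j\sigma_l|\le n^{-1/2}$ for $j\ne l$. To obtain them, multiply the second coordinate by random signs indexed by the first, and apply Hoeffding's inequality. Define $\theta$ by $\tanh\theta=20/\sqrt n$. The class consists of the $P_{\theta u}$ with $u=\sum_j\alpha_j\sigma_j$ a convex combination.

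Consider $U_n$. Since $\mathbf E_\mu e^{\theta u}\le e^{\theta^2/2}$, we can write
$$P_{\theta u}=(1-\eta)(1+\theta u)\mu+\eta P',$$
where $P'$ is a distribution and $\eta=1-e^{-\theta^2/2}=O(1/n)$. Let $p=n^{-1/4}$, and use the following code.

- With probability $\eta$, send a sample of $P'$. The decoder outputs the point mass at that sample.
- With probability $(1-\eta)p\alpha_j$, send $j$. The decoder outputs $(1+\theta\sigma_j/p)\mu$.
- Otherwise, send a fixed short word. The decoder outputs $\mu$.

This code is unbiased. Its expected length is $O(p\sqrt n)$, and its expected divergence is $O(\theta^2/p+\eta\log n)$. Hence $U_n=O(n^{1/4})$.

Consider $L_n$. Take a scheme of expected length at most $K$, with output laws $R_w$. Put
$$\xi_j=n^{-1/2}\sum_i\sigma_j(X_i),\qquad J_w=\{j:R_w(\xi_j\ge10)\ge1/2\}.$$
On input $P_{\theta\sigma_j}=(1+20\sigma_j/\sqrt n)\mu$, the variable $\xi_j$ has mean $20$ and variance at most $1$. Thus $\mathbf P(j\notin J_W)\le1/50$. Also
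$$\mathbf ED(R_W\|\mu^n)=I(W;X^n)+nD(P_{\theta\sigma_j}\|\mu)\le K+400.$$
Let $K'=4K+800$. By Markov's inequality, every $j$ belongs to some $J_w$ with $L(w)+D(R_w\|\mu^n)\le K'$.

Let $m=\lfloor\sqrt n/20\rfloor$, and suppose that some $J_w$ contains $4m$ indices. Let $E$ be the event that $\xi_j\ge10$ for at least $m$ of them. Then $R_w(E)\ge1/3$. Under $\mu$, a sum of $m$ distinct $\sigma_j$ is bounded by $m$ and has variance at most $2m$. Bernstein's inequality and a union bound give
$$\mu^n(E)\le2^{4m}\exp\Big(-\frac{100m^2n}{4mn+20m^2\sqrt n/3}\Big)\le e^{-20m}.$$
Hence $D(R_w\|\mu^n)\ge20m/3-\ln2\ge m$.

If $K'<m$, then all $2^{\lceil\sqrt n\rceil}$ indices are covered by at most $2^m$ sets of size less than $4m$. This is impossible for large $n$, so $K'\ge m$. ∎

## IV. $P$ is a distribution over $[0,1]^d$ with a monotone or log-concave pdf

Theorem 6 lets us obtain an exact simulation scheme by designing only an unbiased code. This section does so for two families of pdfs. Constants may now depend on $d$ and $B$.

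**Theorem 15.** *Fix $d\ge1$ and $B\ge2$. Let $\mathcal P$ be the class of pdfs on $[0,1]^d$ that are bounded by $B$ and have one of the two shapes below. There are constants $c,C>0$ such that, for all large $n$,*
$$cn^\gamma\le L_n^*(\mathcal P)\le L_n(\mathcal P)\le n^\gamma(\log n)^C,$$
*where $\gamma$ is given by the table.*

| Shape | $d=1$ | $d\ge2$ |
|---|---|---|
| Non-increasing in each coordinate | $1/3$ | $(d-1)/d$ |
| Log-concave | $1/5$ | $(d-1)/(d+1)$ |

Before the proof, we construct an unbiased code from approximations of $P$ from below. The code sends a fine approximation only rarely and amplifies it to compensate, as in the unbiased estimators of Rhee and Glynn [24].

**Lemma 16.** *Let $\mathcal P$ be a class on $N$ symbols. Let $1<q\le2$, $1\le K\le n$ and $J=\lceil\log(n/K)\rceil$. Suppose that for each $j\in[0:J]$ there is a set $\mathcal L_j$ of nonnegative vectors, with $\log|\mathcal L_j|\le2^jK$, such that each $P\in\mathcal P$ has an $l\in\mathcal L_j$ satisfying*
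$$l\le P,\qquad\sum_x\big(P(x)^{1/q}-l(x)^{1/q}\big)^q\le2^{-j(q-1)}K/n.$$
*Then $U_n(\mathcal P)\lesssim K\log^2(Nn)$.*

*Proof.* Let $l_j$ be the pointwise maximum of the vectors chosen for $P$ from $\mathcal L_0,\dots,\mathcal L_j$. Put $\rho_j=1-l_j/P$ on the support of $P$. The inequalities $1-t\le q(1-t^{1/q})$ and $\rho\le2^{-j}+2^{j(q-1)}\rho^q$ give
$$\mathbf E_P\rho_j^q\le4\cdot2^{-j(q-1)}K/n,\qquad\mathbf E_P\rho_j\le2^{-j}+4K/n\lesssim2^{-j}.\tag{12}$$

Let $(p_j)_{j=0}^J$ be the probability vector proportional to $2^{-j}$. Set $l_{-1}=l_0$ and $\nu_j=p_jl_0+l_j-l_{j-1}$. Then
$$P=\sum_{j=0}^J\nu_j+(P-l_J).$$
Write $|\nu_j|$ for the total mass. With probability $|\nu_j|$, the encoder describes $j$ and $l_0,\dots,l_j$ using $O(2^jK)$ bits, and the decoder outputs $\nu_j/|\nu_j|$. With probability $(P-l_J)(x)$, the encoder sends $x$, and the decoder outputs the point mass at $x$. This code is unbiased.

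By (12), $|\nu_j|\lesssim2^{-j}$ and $|P-l_J|\lesssim K/n$. So the expected length is $O(K\log(Nn))$. The point masses contribute to the expected divergence the amount
$$\sum_x(P-l_J)(x)\ln\frac1{P(x)}\lesssim\frac Kn\log(Nn),$$
as is seen by treating separately the symbols with $P(x)<1/(Nn)$.

For the other terms, let $\chi(t)=t\ln t-t+1$ and $t_j=\nu_j/(p_jP)$. Then
$$|\nu_j|\,D\Big(\frac{\nu_j}{|\nu_j|}\,\Big\|\,P\Big)=p_j\mathbf E_P\chi(t_j)-p_j\chi\Big(\frac{|\nu_j|}{p_j}\Big)\le p_j\mathbf E_P\chi(t_j).$$
We have $t_j=1-\rho_0+(\rho_{j-1}-\rho_j)/p_j\in[0,1+4n]$. On this interval, $\chi(t)\lesssim|t-1|^q\log n$. By (12),
$$p_j\mathbf E_P\chi(t_j)\lesssim\big(p_j\mathbf E_P\rho_0^q+p_j^{1-q}\mathbf E_P\rho_{j-1}^q\big)\log n\lesssim\frac Kn\log n.$$
Summing over $j$ completes the proof. ∎

*Proof of Theorem 15.* Let $\mathcal G$ be the set of functions $[0,1]^d\to[0,1]$ of the given shape. It is closed under positive powers and pointwise infima. Put $q=2$ if $d=1$, and $q=d/(d-1)$ otherwise. Put $r=d$ in the monotone case and $r=d/2$ in the log-concave case. In all cases,
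$$r(q-1)\le q,\qquad\gamma=\frac r{q+r}.\tag{13}$$

*Approximation from below.* We claim that there is a constant $a$ with the following property. For every $\epsilon\in(0,1/2)$ there is $\mathcal G_\epsilon\subseteq\mathcal G$ with
$$\log|\mathcal G_\epsilon|\lesssim\epsilon^{-r}\log^a(1/\epsilon),\tag{14}$$
such that each $g\in\mathcal G$ has an $l\in\mathcal G_\epsilon$ with $l\le g$ and $\|g-l\|_q\le\epsilon$. We may ignore the requirement $l\in\mathcal G$, since $l$ can be replaced by the infimum of all members of $\mathcal G$ above it.

For monotone functions, (14) is the $L_q$ bracketing bound of Gao and Wellner [25, Theorem 1.1]. For log-concave functions we use two known bounds.

- The convex subsets of the cube have a Hausdorff $\eta$-net whose cardinality has logarithm $O(\eta^{-(d-1)/2}+\log(1/\eta))$ [26].
- On any convex body in the cube, the convex functions bounded by $1$ have $L_q$ bracketing entropy at most $\epsilon^{-d/2}$ times a constant and a power of $\log(1/\epsilon)$, uniformly over the body [27, Theorems 1.1 and 1.5].

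Given $g$, approximate the convex set $\Omega=\{g\ge\epsilon\}$ by a member of the net with $\eta=\epsilon^q$. Remove from that member the points at distance less than $2\eta$ from its boundary. This leaves a compact convex $\Omega'\subseteq\Omega$ with $\mathrm{vol}(\Omega\setminus\Omega')\lesssim\epsilon^q$. If $\Omega'$ has empty interior, take $l=0$. Otherwise, $-\ln g$ is convex on $\Omega'$ with values in $[0,\ln(1/\epsilon)]$. Take an upper bracket $u$ within $L_q$ distance $\epsilon$ of it, and put $l=e^{-u}\mathbf 1_{\Omega'}$. Then $l\le g$ and $\|g-l\|_q\lesssim\epsilon$, which proves (14).

*Discretization.* The level sets of $g\in\mathcal G$ are down-sets or convex sets. Each of them splits $O(2^{j(d-1)})$ of the closed dyadic cubes $I$ of side $2^{-j}$. Integrating over the levels gives
$$\sum_I\mathrm{vol}(I)\Big(\sup_Ig-\inf_Ig\Big)\lesssim2^{-j}.\tag{15}$$

For $f\in\mathcal P$, let $f_j$ equal $\inf_If$ on each such cube. Choose $k$ with $n^3\le2^k<2n^3$, and let $\mathcal X$ be the set of centers of the $N=2^{kd}$ cubes of side $2^{-k}$. Let $P^f$ be the pmf on $\mathcal X$ proportional to $f_k$. For large $n$, (15) gives $P^f\le2B/N$.

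Let $F$ be the polyhedron of vectors $\phi\le\ln(2B/N)$ that are non-increasing, or, respectively, are restrictions to $\mathcal X$ of concave functions on $\mathbb R^d$. It has size $O(N^2)$. We check that $P^f\in\mathcal P_F$.

- In the monotone case, take $\phi_t=\max\{\ln P^f,-t\}$.
- In the log-concave case, the infimum of $f$ over a cube is a log-concave function of its center. So the support of $P^f$ consists of the points of $\mathcal X$ in some polytope, and $\ln P^f$ agrees there with a minimum of finitely many affine functions. Let $\phi_t$ be that minimum, minus $t$ times the distance to the polytope.

In both cases, $\phi_t-\ln Z(\phi_t)\in F$ for large $t$, and $P_{\phi_t}\to P^f$.

*Upper bound.* For $P\in\mathcal P_F^+$, the vector $(NP/(4B))^{1/q}$ is the restriction to $\mathcal X$ of some $g\in\mathcal G$. Take the corresponding $l\in\mathcal G_\epsilon$, and put $\tilde l=(4B/N)\,l^q$ on $\mathcal X$. Then $\tilde l\le P$. Applying (15) to $g$ and $l$ gives
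$$\sum_x\big(P(x)^{1/q}-\tilde l(x)^{1/q}\big)^q\lesssim\epsilon^q+n^{-3}.$$

At level $j$ of Lemma 16, let $\epsilon^q$ be a small constant times $2^{-j(q-1)}K/n$. The latter quantity is at least $1/(2n^2)$, so the term $n^{-3}$ is negligible. By (13) and (14),
$$\log|\mathcal G_\epsilon|\lesssim2^j(n/K)^{r/q}\log^an.$$
This is at most $2^jK$ when $K$ is a large constant times $n^\gamma\log^an$. Lemma 16, Theorem 3 and (4) now give $L_n(\mathcal P_F)\le n^\gamma(\log n)^{O(1)}$.

The decoder can therefore generate $n$ i.i.d. cubes from $P^f$. It draws a uniform point in each, obtaining i.i.d. samples of $f_k/\int f_k$. To correct them, we use the dyadic refinement of [10], [11]. By (15),
$$f=f_k+\sum_{j>k}(f_j-f_{j-1})\quad\text{almost everywhere}.$$
Independently at each position, the encoder selects at most one cube, taking a cube $I$ of side $2^{-j}$, $j>k$, with probability $\int_I(f_j-f_{j-1})$. It sends the selected positions and cubes, and the decoder replaces those samples by uniform points of those cubes. The output is exactly i.i.d. $f$. The added expected length is
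$$O\Big(1+n\sum_{j>k}2^{-j}(j+\log n)\Big)=O(1).$$

*Lower bound.* Suppose that $\mathcal P$ contains pdfs $f_\sigma$, $\sigma\in\{0,1\}^m$, such that $nh^2(f_\sigma,f_\tau)$ is at least a constant times the Hamming distance of $\sigma$ and $\tau$. The Gilbert–Varshamov bound then gives $H_n\gtrsim m$. By Theorem 3, it suffices to find such families with $m\asymp n^\gamma$. We use the standard constructions.

- *Monotone, $d=1$.* To $3/2-x$, add any subset of $m\asymp n^{1/3}$ disjoint smooth mean-zero bumps of width $1/m$ and height $c'/m$, with $c'$ small.
- *Log-concave, $d=1$.* To $5/6+x(1-x)$, add any subset of $m\asymp n^{1/5}$ such bumps of height $c'/m^2$. The result is concave and positive.
- *Monotone, $d\ge2$.* Divide the cube into $\lceil n^{1/d}\rceil^d$ equal cells. Take all cells whose index sum is at most the median, together with any subset of the next layer. That layer has $m\asymp n^{(d-1)/d}$ cells. Use the uniform pdf on the union.
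- *Log-concave, $d\ge2$.* Intersect the cube with a ball centered at the origin so that the volume is $3/4$. Its spherical boundary carries $m\asymp n^{(d-1)/(d+1)}$ disjoint caps of volume $\asymp1/n$. Remove any subset of them, and use the uniform pdf on the remainder.

For large $n$, all these pdfs are bounded by $2$ and have the required shape. Each coordinate in which $\sigma$ and $\tau$ differ contributes $\Omega(1/n)$ to $h^2$. ∎

## V. Conclusion and Discussion

For log-polyhedral classes, we determined the cost of exact multiple-output channel simulation up to an additive constant and a factor $O(\log(Nn)\log(SNn))$. To this accuracy, it equals the cost of unbiased lossy compression, and also the cost with common randomness plus $\Delta_n$. For the bounded non-increasing pdfs on $[0,1]$ studied in [11], the growth exponent is $1/3$.

Several questions remain. First, the logarithmic factors have not been shown to be optimal. In particular, the necessary dependence on $S$ lies between $\sqrt{\log S}$ and $\log S$. Second, the proof does not cover general classes defined by linear inequalities on the probabilities themselves, because (5) needs the log-likelihood to be linear in the parameter. Third, our bounds concern communication only. We have not shown that the reference distribution can be found, or the decoder's distribution sampled, in polynomial time.
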